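\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}
\title{A Sharp Step Size Bound for Variance Reduced Stochastic Optimization Algorithms with General Dual Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unbiased variance reduced methods that store one gradient per component function are known to converge on convex finite sums with $L$-smooth components, under uniform sampling, for all step sizes below $1/(2L)$. This holds whatever the positive probabilities with which the stored gradients are refreshed. We show that the bound cannot be improved for this class. For every larger step size we construct a problem, and a blockwise variant of L--SVRG with unequal refresh probabilities, for which the iterates diverge almost surely. The problem can be taken to be either smooth, convex and unconstrained, or strongly convex with a cone constraint.

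We also prove that the whole class converges at the step size $1/(2L)$ itself, which determines its range of safe step sizes exactly. The examples are high-dimensional and use many blocks. They do not determine the threshold of SAGA or of ordinary L--SVRG.
\end{abstract}

\section{Introduction}
The subject of this paper is the composite problem
\begin{equation}\label{eq:problem}
\underset{x\in\R^d}{\text{minimize}}\ \ F(x)+g(x),\qquad F=\tfrac1N\sum_{i=1}^N f_i,
\end{equation}
in which each $f_i$ is convex and $L_i$-smooth and $g$ is closed, convex and proper. Variance reduced methods such as SVRG \cite{JZ}, SAGA \cite{DBL} and L--SVRG \cite{HLLM,KHR} solve it with a constant step size $\lambda$. They sample an index $i$ with probability $p_i$ and correct the sampled gradient by means of stored gradients, also called dual variables.

Sadeghi and Giselsson \cite{SG} build a hybrid acceleration scheme on a class of such methods in which the $i$-th dual variable is refreshed with an arbitrary probability $\rho_i>0$. They prove almost sure convergence of the class under the condition
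\begin{equation}\label{eq:bound}
0<\lambda<\min_i \frac{Np_i}{2L_i},
\end{equation}
and they impose the same condition on the hybrid scheme. The condition does not involve the refresh rule. For uniform sampling and a common smoothness constant $L$, it reads $\lambda<1/(2L)$.

This constant recurs in the literature. Hofmann et al.\ \cite{HLLM} treated memorization algorithms up to $1/(4L)$, and Davis \cite{Davis} reached $1/(2L)$ for SAGA and a randomized SVRG. For $\mu$-strongly convex $F$ and arbitrary refresh probabilities, Morin and Giselsson \cite{MG20} allow $\lambda L<(1+\sqrt{1-\mu/L})^{-1}$, which tends to $1/2$ as $\mu/L\to0$. The framework of Condat and Richt\'arik \cite{CR} also stops at $1/(2L)$ for SAGA and L--SVRG. In \cite{MG19} it is remarked that the bound appears to be tight for SAGA, and numerical evidence is given for cocoercive operators that are not gradients. We know of no proof that the constant is sharp for convex minimization.

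There is a reason to doubt that it is. The analysis in \cite{SG} applies Young's inequality to the difference between the current and the stored gradient error. That estimate is tight only if the two errors are opposite, whereas a refresh makes them equal.

In this paper we show that the constant is nevertheless sharp for the class. We construct functions whose gradients almost reverse their sign soon after each refresh, and which grow while doing so. The method uses uniform sampling and refreshes blocks of dual variables by independent coin tosses. It diverges almost surely for any prescribed $\lambda>1/(2L)$. Conversely, we show that equality may be allowed in the upper bound of \eqref{eq:bound}.

The idea of prescribing the behavior of an algorithm and then interpolating a convex function is not ours. It is used for deterministic methods by Bolte and Pauwels \cite{BP} and by Goujaud, Dieuleveut and Taylor \cite{GDT}, the latter with the interpolation conditions of \cite{THG}. The difference here is that the functions must be fixed before the random indices and refresh times are drawn. We therefore interpolate on a self-similar family of sets that captures most runs, and we add a mechanism that restarts the other runs.

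Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:method} defines the methods. The construction is described in Section~\ref{sec:constr}, and the main results are stated in Section~\ref{sec:results}. Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
All spaces are Euclidean, and products carry the sum of the inner products. In a product space, $[h]_i$ is the element with $h$ in position $i$ and zeros elsewhere. We write $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. If $f$ is $\omega$-strongly convex and $L$-smooth and $0<\lambda\le1/L$, then $x\mapsto x-\lambda\nabla f(x)$ is $(1-\lambda\omega)$-Lipschitz.

We use the following extension theorem \cite[Theorem 2.4]{ALM}. For finite sets, see also \cite{THG}.

\begin{lemma}\label{lem:ext}
Let $\phi:U\to\R$ and $G:U\to\R^d$, with $\emptyset\ne U\subset\R^d$, satisfy
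\begin{equation}\label{eq:interp}
\phi(x')-\phi(x)-\langle G(x),x'-x\rangle\ge\tfrac1{2L}\|G(x')-G(x)\|^2\qquad\forall x,x'\in U.
\end{equation}
Then the convex envelope of $\inf_{x\in U}\{\phi(x)+\langle G(x),\cdot-x\rangle+\frac L2\|\cdot-x\|^2\}$ is a convex $L$-smooth function on $\R^d$ that has value $\phi$ and gradient $G$ on $U$.
\end{lemma}

We also use L\'evy's form of the Borel--Cantelli lemma \cite[Section 12.15]{Wil}. Let $(\mathcal G_j)$ be a filtration and $B_j\in\mathcal G_{j+1}$. Almost surely (a.s.), if $\sum_j\mathbb P(B_j\mid\mathcal G_j)=\infty$, then $\sum_{j\le n}\mathbf 1_{B_j}\big/\sum_{j\le n}\mathbb P(B_j\mid\mathcal G_j)\to1$.

\section{Problem formulation and basic method}\label{sec:method}
We adopt the setting of \cite{SG}.

\begin{assumption}\label{ass}
Each $f_i:\R^d\to\R$ is convex and $L_i$-smooth, $g$ is closed, convex and proper, and \eqref{eq:problem} has a solution.
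\end{assumption}

The \emph{basic method} starts at a given $z^0=(x^0,y_1^0,\dots,y_N^0)$ and iterates
\begin{equation}\label{eq:basic}
\begin{aligned}
x^{k+1}&=\prox_{\lambda g}\Big(x^k-\lambda\Big(\tfrac{1}{Np_{i_k}}\big(\nabla f_{i_k}(x^k)-y_{i_k}^k\big)+\bar y^k\Big)\Big),\qquad \bar y^k=\tfrac1N\sum_iy_i^k,\\
y_i^{k+1}&=y_i^k+\varepsilon_i^k\big(\nabla f_i(x^k)-y_i^k\big).
\end{aligned}
\end{equation}
Let $\mathcal F_k$ be generated by the draws made before step $k$, and write $\Exp_k=\Exp[\,\cdot\mid\mathcal F_k]$. Given $\mathcal F_k$, the index $i_k$ equals $i$ with probability $p_i>0$, and $\varepsilon_i^k\in\{0,1\}$ equals $1$ with probability $\rho_i>0$.

Our examples use a special case that we call \emph{block L--SVRG}. The indices $i_k$ are independent and uniform, and the index set is partitioned into blocks. In every step each block tosses its own coin, with a fixed bias and independently of all other draws. On success, all dual variables of the block are refreshed. With a single block this is L--SVRG.

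\section{Construction of the divergent instances}\label{sec:constr}
Fix $\theta\in(\frac12,1)$. The step size will be $\lambda=\theta/L$, with $L$ large. Choose $\omega,\sigma\in(0,\frac12)$ so small that
\[
\Lambda:=\tfrac12(1-2\omega)\theta\qquad\text{satisfies}\qquad\gamma:=\Lambda(2-\sigma)^2-1>0.
\]
This is possible exactly because $\theta>\frac12$.

\paragraph{Description of the construction.}
This paragraph is informal. Every function owns private coordinates. Up to normalization, a function in block $l$ has current gradient $a_l$ and stored gradient $b_l$ in these coordinates. Between two refreshes, the iterate settles into a sum of many small orthogonal kicks, which are proportional to $\xi_l=a_l-b_l$. The functions can read $\xi$ from this sum, so $a$ can be made to depend on $b$.

Convexity and smoothness limit the change of $a$ by the distance between the corresponding sums. The sums produced by $\xi_l$ and by $-\xi_l$ can be orthogonal rather than opposite, and this distance is too short to permit a sign reversal. The fastest block, block $0$, avoids the problem because its kicks carry a tag in further coordinates. It then has distance to spare, which it lends to the other blocks. The tags are generated by the noise of all blocks, so block $0$ must be small compared to the rest. Widely separated refresh rates ensure that at most five blocks need to borrow at a time.

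\paragraph{Configurations.}
Let $E$ be a Euclidean space. A \emph{configuration} is a pair $s=(a^s,b^s)$ of elements of $E^{m+1}$, with components indexed by $l=0,\dots,m$. We put $\xi^s=a^s-b^s$ and $r_s=\|\xi^s\|$. When two configurations are compared, we write $a=a^s$, $a'=a^{s'}$, $\Delta a=a-a'$, and so on. Define $W=W(s,s')\ge0$ by
\[
W^2=\sum_{l=0}^mW_l^2,\qquad W_0^2=\|\xi_0-\xi_0'\|^2,\qquad W_l^2=\|\xi_l\|^2+\|\xi_l'\|^2-2\langle\xi_l,\xi_l'\rangle_+\quad(l\ge1).
\]
Then $W\ge|r_s-r_{s'}|$ and $W_l^2\ge\frac12\|\Delta\xi_l\|^2$.

A sequence of refreshes is a word over $\{0,\dots,m\}$. Given an integer $J$, we call a word \emph{admissible} if the following holds for each $l<m$. Every letter greater than $l$ is preceded by at least $J$ letters $l$, counted since the previous letter greater than $l$ or since the start of the word. The next proposition is proved in Appendix~\ref{app:config}.

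\begin{proposition}\label{prop:config}
There are integers $m,J\ge2$, constants $\beta,R>1$, $\delta>0$ and $C_0\ge1$, a finite-dimensional space $E$, and a set $\cS=R\cS$ of configurations with the following properties.
\begin{enumerate}
\item[(i)] Every $s\in\cS$ has $r_s>0$, $\|a^s\|\le r_s$ and $\|\xi_0^s\|\le\frac14\sqrt\omega\,r_s$.
\item[(ii)] Distinct $s,s'\in\cS$ satisfy $\Lambda W^2-\|\Delta a\|^2\ge\delta\max\{r_s,r_{s'}\}^2$.
\item[(iii)] There are $s_{-1},s_0\in\cS$ with $b^{s_0}=a^{s_{-1}}$. Every admissible word $l_1l_2\ldots$ determines configurations $s_j\in\cS$, with $s_j$ depending only on $l_1,\dots,l_j$, such that $b^{s_j}$ is obtained from $b^{s_{j-1}}$ by replacing component $l_j$ with $a_{l_j}^{s_{j-1}}$.
\item[(iv)] In (iii), $r_{s_j}\le C_0r_{s_{j'}}$ for $-1\le j\le j'$. If $l_1\dots l_j$ contains $n$ letters $m$, then $r_{s_j}\ge\beta^nr_{s_0}/9$.
\end{enumerate}
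\end{proposition}

\paragraph{Component functions.}
Let $\pi_0=\frac12$ and $\pi_l=\frac1{2m}$ for $1\le l\le m$. Let $I$ be an index set whose size is a multiple of $4m$, split into blocks $I_l$ of size $\pi_l|I|$. The variable is
\[
x=(u,v,w),\qquad u\in E^{m+1},\quad v=(v_i)_{i\in I}\in E^I,\quad w=(w_i)_{i\in I}\in(E^I)^I.
\]
The kicks are collected in $v$ and their tags in $w$, while $u$ carries out the lending between blocks.

Let $\nu\in(0,\frac12]$ and $\tau=\nu^2$. For $s\in\cS$, let $\cA^s$ be the set of points with $u=\nu a^s$ and $\|w\|\le(C_0+1)r_s$ for which there are numbers $\alpha_i\ge0$ and $B\ge\|\xi_0^s\|$ such that
\[
v_i=-\alpha_i\xi_l^s\ \ (i\in I_l),\qquad\sum_{i\in I_l}\alpha_i^2=\tfrac\theta2\ \ (0\le l\le m),\qquad\|w_i\|=B\alpha_i\ \ (i\in I_0).
\]
Define
\[
\cU^s=\{x:\dist(x,\cA^s)<\tau r_s\},\qquad\cU_i^s=\{x\in\cU^s:\|v_i\|+\|w_i\|\le r_s/L\}.
\]
These sets are nonempty. With $C_1=C_0+3$, we have
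\begin{equation}\label{eq:size}
r_s/4\le\|v\|\le r_s\quad\text{and}\quad\|x\|\le C_1r_s\qquad\text{on }\cU^s.
\end{equation}
Let $D_l$ be the symmetric operator on $E^{m+1}$ with $\langle a,D_la\rangle=\|a_l\|^2/\pi_l-\|a\|^2$. Then $\sum_l\pi_lD_l=0$. For $i\in I_l$ we set
\begin{align*}
Q_i(x)&=\tfrac12\|u\|^2+\tfrac{1-\omega}2\|v\|^2+\tfrac12\|w\|^2+\tfrac12\big\|\sqrt{L/2}\,w_i+\sqrt\omega\,v\big\|^2,\\
f_i^s(x)&=Q_i(u-\nu a^s,v,w)+\sqrt{L/\pi_l}\,\langle a_l^s,v_i\rangle+\langle D_la^s,\,u/\nu-a^s/2\rangle.
\end{align*}
These local models can be glued together, as we prove in Appendix~\ref{app:glue}.

\begin{proposition}\label{prop:glue}
There are $\nu\in(0,\frac12]$ and $L_0\ge2$, independent of $|I|$, such that the following holds for $L\ge L_0$. For each $i\in I$ there is an $\omega$-strongly convex, $(L+\omega)$-smooth function $f_i$ such that $f_i(Rx)=R^2f_i(x)$ for all $x$, and $\nabla f_i=\nabla f_i^s$ on $\cU_i^s$ for all $s\in\cS$.
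\end{proposition}

\paragraph{Auxiliary functions and amplification.}
A run can leave the sets $\cU^s$ by bad luck, so we add five functions that serve to restart it. Let $e$ be the unit vector in the direction of some point of $\cA^{s_{-1}}$, and let $\mathcal K=\{x:\langle x,e\rangle\ge\|x\|/2\}$. Put
\[
f_\circ=f_+=f_-=0,\qquad f_\parallel=\tfrac12\dist(\cdot,\R e)^2,\qquad f_\angle=\tfrac12\dist(\cdot,\mathcal K)^2.
\]
These form the blocks $I_{m+1}=\{\circ,\parallel,\angle\}$ and $I_{m+2}=\{+,-\}$. The block $I_{m+2}$ is refreshed in every step. With $N=|I|+5$ and $g=0$ we obtain the \emph{base problem}. Its objective is strongly convex, and all component gradients vanish at the origin.

We will later add one coordinate and modify $f_\pm$. To prepare for this, we define a \emph{$c$-perturbed run}. It is a run of block L--SVRG on the base problem in which an $\mathcal F_{k+1}$-measurable vector is added to $x^{k+1}$ in each step. This vector must have norm at most $c(\|x^{k-1}\|+\|x^{k+1}\|)$ whenever $i_k\notin\{+,-\}$. We put $x^{-1}=x^0$. The following result is proved in Appendices~\ref{app:lemmas} and~\ref{app:amp}.

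\begin{proposition}\label{prop:amp}
For all sufficiently large $L$, there are $N$, refresh probabilities in $(0,1)$ for $I_0,\dots,I_{m+1}$, and constants $c_0\in(0,1)$ and $C>0$ with the following property. Consider a $c_0$-perturbed run with $\lambda=\theta/L$, and let $k\ge1$ and $A\ge2$. On the event that all blocks are refreshed in step $k-1$,
\[
\mathbb P\Big(\max_{k\le j\le k+C\log A}\|x^j\|\ge A\max\{\|x^{k-1}\|,\|x^k\|\}\ \Big|\ \mathcal F_k\Big)\ge c_0A^{-1/16}.
\]
\end{proposition}

\section{Convergence and divergence results}\label{sec:results}
The first result adds the endpoint to \cite[Theorem 5.1]{SG}. Its proof, in Appendix~\ref{app:endpoint}, uses the Lyapunov function of that paper and keeps two terms that are discarded there.

\begin{theorem}\label{thm:endpoint}
Let Assumption~\ref{ass} hold and let $0<\lambda\le\min_i\frac{Np_i}{2L_i}$. Then the iterates $x^k$ of \eqref{eq:basic} converge a.s.\ to a random solution $\bar x$ of \eqref{eq:problem}, and $y_i^k\to\nabla f_i(\bar x)$ a.s.\ for each $i$.
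\end{theorem}

Our main result shows that no larger constant is possible. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\bar L>0$ and $\lambda>1/(2\bar L)$. For each of the statements below, there is a problem that satisfies Assumption~\ref{ass} with all $L_i=\bar L$ and has the unique solution $0$, together with blocks, refresh probabilities and a point $x^0$, such that the statement holds for block L--SVRG started with $y_i^0=\nabla f_i(x^0)$.
\begin{enumerate}
\item[(i)] $F$ is strongly convex, $g$ is the indicator function of a second-order cone, and a.s.\ $\liminf_k\|x^k\|^{1/k}>1$.
\item[(ii)] $g=0$, and a.s.\ $\limsup_k\|x^k\|=\infty$.
\item[(iii)] $F$ is strongly convex, $g=0$, and $\limsup_k(\Exp\|x^k\|^2)^{1/k}>1$.
\end{enumerate}
\end{theorem}

Thus, under uniform sampling, every method of the form \eqref{eq:basic} converges a.s.\ on every problem that satisfies Assumption~\ref{ass} with $L_i=\bar L$ if and only if $\lambda\le1/(2\bar L)$.

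\begin{remark}
The hybrid scheme of \cite{SG} admits an arbitrary acceleration algorithm, and it reduces to \eqref{eq:basic} when all proposals are rejected. Hence the constant $\frac12$ in its step size condition \cite[Theorem 5.2]{SG} cannot be increased either. By (i) and (iii), the limit $\frac12$ of the bound in \cite{MG20} as $\mu/L\to0$ is also the best possible for general refresh probabilities.
\end{remark}

\begin{remark}
The dimension, the number of functions and the ratios between the refresh probabilities depend on $\lambda\bar L$ and are very large. Theorem~\ref{thm:main} does not assert that SAGA or L--SVRG diverges just above $1/(2\bar L)$. It shows that a proof of a better uniform constant for either method must use its particular refresh rule.
\end{remark}

\section{Conclusion}\label{sec:concl}
For uniform sampling and $L$-smooth convex components, the step sizes that are safe for the whole class \eqref{eq:basic} are exactly those in $(0,1/(2L)]$. Divergence beyond this range already occurs when blocks of dual variables are refreshed by independent coins. Our construction relies on unequal refresh probabilities. It gives almost sure divergence with strong convexity or with $g=0$, and divergence in mean square when both are required.

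\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:config}}\label{app:config}
Fix an integer $M\ge8/\sigma^2$, put $\beta=2^{1/M}$, and fix $K>\sqrt{20/\gamma}$. We then take, in this order, a large $m$, a large even $P>2M$, and a large $J>\max\{M,12/\sigma\}$. Put $R=\beta^P$.

\paragraph{Records.}
We define labels and windows for $l=m,m-1,\dots,1$. A \emph{label} of level $l$ consists of a counter in $\mathbb Z/P\mathbb Z$ and of one window of each level $l+1,\dots,m$. A \emph{window} of level $l$ is a list of $M+1$ labels of level $l$ with consecutive counters. There are finitely many labels, and the labels in a window are distinct.

A \emph{record} is a tuple $q=(n,V_1,\dots,V_m)$. Here $V_l$ is a window of level $l$, and the \emph{date} $n\in\mathbb Z$ is congruent to the last counter of $V_m$. For $l\ge1$, the record $ql$ is obtained by deleting the first label of $V_l$ and appending the label that consists of the next counter and the windows $V_{l+1},\dots,V_m$. If $l=m$, the date also increases by one.

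Each label in $V_l$ has a date in $(n-P,n]$. For $l=m$ it is congruent to the counter of the label. For $l<m$ it is congruent to the last counter of the window of level $m$ listed in the label. We call $q$ \emph{regular} if, for $l<m$, each label in $V_l$ has date at least $n-1$ and lists at most one window that differs from the corresponding window of $q$. All labels of a regular record have dates in $[n-M,n]$.

Let $E$ have an orthonormal basis with one vector $\mathsf e[\ell]$ for each label $\ell$, one vector $\mathsf e[V_1,\dots,V_m]$ for each tuple of windows, and one further vector $\mathsf e_*$. Let $q$ be regular, and let $V_l=(\ell_0,\dots,\ell_M)$ have dates $n_0,\dots,n_M$ and last counter $\mathsf c$. With $v_j=M^{-1/2}\beta^{n_j}\mathsf e[\ell_j]$, define
\[
a_l^q=(-1)^{\mathsf c}\sum_{j=1}^Mv_j,\qquad b_l^q=-(-1)^{\mathsf c}\sum_{j=0}^{M-1}v_j,\qquad h^q=K\beta^n\mathsf e[V_1,\dots,V_m].
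\]
Since $\|a_l^q+b_l^q\|\le\beta^n\sqrt{2/M}$, we have
\begin{equation}\label{eq:level}
\tfrac12\beta^n\le\|a_l^q\|,\|b_l^q\|\le\beta^n,\qquad\|a_l^q-b_l^q\|\ge(2-\sigma)\|a_l^q\|.
\end{equation}
If $ql$ is also regular, then $b_l^{ql}=a_l^q$, and the vectors $a,b$ of all other levels are unchanged.

Let $q,q'$ be regular records whose dates differ by at most $P/2$. Call a level \emph{equal} if $V_l=V_l'$, and \emph{disjoint} if $V_l$ and $V_l'$ have no label in common. At an equal level the two records have the same vectors, because $P/2+M<P$ forces the dates of the labels to agree. At a disjoint level their vectors are orthogonal. Moreover,
\begin{equation}\label{eq:three}
\text{all but at most three levels are equal or disjoint.}
\end{equation}
Indeed, let $l$ be the smallest level that is not disjoint, if there is one. The windows listed in a common label agree with those of $q$ at all but one of the levels above $l$, and likewise for $q'$. So at most two levels above $l$ fail to be equal.

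\paragraph{The configurations.}
An \emph{edge} is a pair $(q,q^+)$ of regular records with $q^+=ql$ for some $l\ge1$. We call $q$ its tail, $q^+$ its head and $l$ its letter. Put $t_j=\min\{j/J,1\}$. An edge, a position $j\in\{1,\dots,J+1\}$ and a sign $\varsigma=\pm1$ define the configuration
\begin{align*}
a_0&=\varsigma\big((1-t_j)h^q+t_jh^{q^+}\big),& b_0&=-\varsigma\big((1-t_{j-1})h^q+t_{j-1}h^{q^+}\big),\\
a_l&=(1-t_j)a_l^q+t_ja_l^{q^+},& b_l&=b_l^{q^+}\qquad(1\le l\le m).
\end{align*}
Its date is that of $q^+$. Let $\cS'$ be the set of these configurations. Adding $P$ to the date multiplies a configuration by $R$. Hence $R\cS'=\cS'$, and $\cS'$ is finite up to this scaling.

The letter $0$ acts by $(j,\varsigma)\mapsto(\min\{j+1,J+1\},-\varsigma)$. When $j=J+1$, a letter $l\ge1$ acts by passing to the edge $(q^+,q^+l)$ with position $1$ and the same sign. In both cases $b$ changes as required in (iii).

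Let $q_0$ be a record of date $0$ in which every label lists the current windows. It is built from level $m$ downwards. The record $q_01$ has the same property. Let $s_0$ have the edge $(q_0,q_01)$, the position $J+1$ and the sign $+1$. Along an admissible word, the position is $J+1$ whenever a letter $l\ge1$ arrives. All records remain regular. Indeed, since $J>M$, all labels in $V_l$ list the current windows just before a letter greater than $l$ arrives. That letter changes one window and raises the date by at most one, and later labels list the new windows. Thus the sequence $(s_j)_{j\ge0}$ is well defined.

\paragraph{Size of a configuration.}
Let $s\in\cS'$ have date $n$, and measure vectors in units of $\beta^n$. Put $\iota=a_0+b_0$, so that $\xi_0=2a_0-\iota$. Then
\[
K/3\le\|a_0\|\le K,\qquad\|\iota\|\le2K/J,\qquad\|\xi_0\|\le2K.
\]
Together with \eqref{eq:level}, this gives $\|\xi_l\|\ge(2-\sigma)\|a_l\|$ for all $l\ge0$ other than the letter of the edge. At that letter we have $\|a_l\|\le1$, and at the other levels $l\ge1$ we have $\|a_l\|\ge\frac12$. For large $m$ it follows that
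\begin{equation}\label{eq:zero}
\tfrac13\sqrt m\le r_s\le3\sqrt m,\qquad\Lambda r_s^2\ge(1+\gamma)(\|a\|^2-1)\ge(1+\gamma/2)\|a\|^2.
\end{equation}
In particular $\|a\|\le\varrho\sqrt\Lambda\,r_s$ with $\varrho=(1+\gamma/2)^{-1/2}<1$. For large $m$, this proves (i) on $\cS'$. It also proves (iv) for $j\ge0$, with the constant $9$.

\paragraph{Pairs of configurations.}
Let $s\ne s'$ in $\cS'$ have dates $n\ge n'$, keep the unit $\beta^n$, and put
\[
\mathcal D=\Lambda W^2-\|\Delta a\|^2=\sum_l\mathcal D_l,\qquad\mathcal D_l=\Lambda W_l^2-\|\Delta a_l\|^2.
\]
If $n-n'\ge P/2$, then $r_{s'}\le9\beta^{-P/2}r_s$ and $\mathcal D\ge\Lambda\big((r_s-r_{s'})^2-\varrho^2(r_s+r_{s'})^2\big)$. For large $P$ this is at least a fixed positive multiple of $r_s^2$.

There are finitely many pairs with $n-n'<P/2$ up to scaling, so for them it suffices to show $\mathcal D>0$. The two edges involve at most four records, and distinct ones have orthogonal vectors $h^q$. Put $d=\|\Delta a_0\|$. We can write $\Delta a_l=\sum_q\mu_qa_l^q$ for all $l\ge1$, where $\mu_q$ is the difference between the weights of $q$ in $s$ and in $s'$. Whatever the signs are, $d^2\ge\sum_q\mu_q^2\|h^q\|^2$. Since $\|a_l^q\|\le\|h^q\|/K$, we obtain
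\begin{equation}\label{eq:follow}
\|\Delta a_l\|\le2d/K\qquad(l\ge1).
\end{equation}
Suppose that $l\ge1$ is the letter of neither edge, and is equal or disjoint for the two heads. Then $\mathcal D_l\ge0$ by \eqref{eq:level}. By \eqref{eq:three}, at most five levels $l\ge1$ remain. Hence
\begin{equation}\label{eq:lend}
\mathcal D\ge\Lambda\|\Delta\xi_0\|^2-d^2-20d^2/K^2.
\end{equation}
If $d=0$, then $a=a'$ and $b\ne b'$, so $\mathcal D>0$. Let $d>0$. By \eqref{eq:lend} and the choice of $K$, we are done whenever $\|\Delta\xi_0\|\ge(2-\sigma)d$. This holds if $d\ge4K/(\sigma J)$. We may therefore assume $d<4K/(\sigma J)<K/3$. Then the signs agree and the edges share a record, since otherwise $d\ge\|a_0\|$. There are two cases.

\emph{The heads agree.} Put $u=h^q-h^{q^+}$, $t=t_j$ and $\chi=\mathbf 1_{j\le J}$ for $s$, and define $u',t',\chi'$ likewise for $s'$. Then
\[
-J\langle\Delta a_0,\Delta\iota\rangle=(1-t)\big(\chi\|u\|^2-\chi'\langle u,u'\rangle\big)+(1-t')\big(\chi'\|u'\|^2-\chi\langle u,u'\rangle\big).
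\]
We have $0\le\langle u,u'\rangle\le\min\{\|u\|^2,\|u'\|^2\}$. Also $t<1$ implies $\chi=1$, and $t'<1$ implies $\chi'=1$. So the expression is nonnegative, and $\|\Delta\xi_0\|=\|2\Delta a_0-\Delta\iota\|\ge2d$.

\emph{The heads differ.} A shared record $q$ is the tail of one edge, say with letter $l$. In the other edge, either $q$ is the head, or $q$ is the tail and the letter is not $l$. In both cases $\{b_l,b_l'\}=\{a_l^q,b_l^q\}$. The date of $q$ is at least $n-1$, so \eqref{eq:level} gives $\|\Delta b_l\|\ge\frac14$. By \eqref{eq:follow}, for large $J$,
\[
\mathcal D\ge\tfrac\Lambda2\big(\tfrac14-2d/K\big)^2-(1+4m/K^2)d^2>0.
\]

\paragraph{The configuration $s_{-1}$.}
Let $s_{-1}$ have $a=b^{s_0}$ and $\xi=[r_*\mathsf e_*]_1$ with $r_*$ large, and put $\cS=\cS'\cup\{R^ns_{-1}:n\in\mathbb Z\}$. Property (i) is clear. For $s'\in\cS'$ we have $W^2=r_*^2+r_{s'}^2$ and
\[
\|a-a'\|^2\le\big(\|a\|+\varrho\sqrt\Lambda\,r_{s'}\big)^2\le\|a\|^2/(1-\varrho)+\varrho\Lambda r_{s'}^2.
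\]
Thus $\mathcal D\ge(1-\varrho)\Lambda(r_*^2+r_{s'}^2)$ for large $r_*$. For $s'=R^{-n}s_{-1}$ with $n\ge1$, we have $\mathcal D=(1-R^{-n})^2(\Lambda r_*^2-\|a\|^2)$. By scaling, (ii) holds on all of $\cS$. Finally, (iv) extends to $j=-1$ after enlarging $C_0$. \qed

\subsection{Proof of Proposition~\ref{prop:glue}}\label{app:glue}
We first show that
\begin{equation}\label{eq:dist}
\|x-x'\|^2\ge\tfrac\theta2W^2\qquad\text{for }x\in\cA^s,\ x'\in\cA^{s'}.
\end{equation}
Let $\phi_l=\sum_{i\in I_l}\alpha_i\alpha_i'\in[0,\theta/2]$. Then
\[
\sum_{i\in I_l}\|v_i-v_i'\|^2=\tfrac\theta2\big(\|\xi_l\|^2+\|\xi_l'\|^2\big)-2\phi_l\langle\xi_l,\xi_l'\rangle,
\]
which is at least $\frac\theta2W_l^2$ for $l\ge1$. For $l=0$ we add $\sum_{i\in I_0}\|w_i-w_i'\|^2\ge\frac\theta2(B^2+B'^2)-2\phi_0BB'$. Since $BB'+\langle\xi_0,\xi_0'\rangle\ge0$, the resulting bound is smallest at $\phi_0=\theta/2$. There it equals $\frac\theta2\big(W_0^2+(B-B')^2\big)$. This proves \eqref{eq:dist}.

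Put $H_l^s(x)=x+(D_la^s/\nu-\nu a^s,0,0)$. For $i\in I_l$, differentiation gives
\begin{equation}\label{eq:grad}
\nabla f_i^s(x)=H_l^s(x)+\Big(0,\sqrt{\tfrac L{\pi_l}}\,[a_l^s]_i,\sqrt{\tfrac{\omega L}2}\,[v]_i\Big)+\Big(0,\sqrt{\tfrac{\omega L}2}\,w_i,\tfrac L2[w_i]_i\Big).
\end{equation}
Fix $i\in I_l$. We verify \eqref{eq:interp} for the values and gradients of $f_i^s-\frac\omega2\|\cdot\|^2$ on the sets $\cU_i^s$. The quadratic form $\widetilde Q=Q_i-\frac\omega2\|\cdot\|^2$ is convex and $(1+L/2)$-smooth. Since $L\ge2$, this settles the case of two points in the same set.

Let $x\in\cU_i^s$ and $x'\in\cU_i^{s'}$ with $s\ne s'$, and use $\max\{r_s,r_{s'}\}$ as the unit. Assume $L\ge\nu^{-2}$. The constants in $O(\cdot)$ depend only on the objects of Proposition~\ref{prop:config}. The left side of \eqref{eq:interp} equals $\widetilde Q(x'-x)+f_i^{s'}(x')-f_i^s(x')$. By \eqref{eq:dist} and $\|\Delta w_i\|\le2/L$,
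\[
\widetilde Q(x'-x)\ge\tfrac{1-2\omega}2\|\Delta x\|^2+\tfrac\omega2\|\Delta v\|^2-O(L^{-1/2})\ge\tfrac\Lambda2W^2+\tfrac\omega2\|\Delta v\|^2-O(\tau+L^{-1/2}).
\]
Since $u'/\nu=a'+O(\nu)$ and $\|v_i'\|\le1/L$,
\[
f_i^{s'}(x')-f_i^s(x')=\tfrac12\langle\Delta a,D_l\Delta a\rangle+O(\nu+L^{-1/2})=\frac{\|\Delta a_l\|^2}{2\pi_l}-\frac{\|\Delta a\|^2}2+O(\nu+L^{-1/2}).
\]
At $x$ and $x'$, the first and last terms of \eqref{eq:grad} are $O(1/\nu)$. So the right side of \eqref{eq:interp} equals
\[
\frac{\|\Delta a_l\|^2}{2\pi_l}+\tfrac\omega4\|\Delta v\|^2+O(\nu^{-1}L^{-1/2}).
\]
By Proposition~\ref{prop:config}(ii), the left side exceeds the right side by at least $\delta/2-O(\nu+\nu^{-1}L^{-1/2})$. This is positive if $\nu$ is chosen small and then $L_0$ large.

Adding this strict inequality to the one with $x$ and $x'$ exchanged shows that the sets $\cU_i^s$ are disjoint. Hence the data are well defined on their union. We apply Lemma~\ref{lem:ext} and add $\frac\omega2\|\cdot\|^2$ to obtain $f_i$. Finally, $\cU_i^{Rs}=R\,\cU_i^s$ and $f_i^{Rs}(Rx)=R^2f_i^s(x)$, so the explicit extension satisfies $f_i(Rx)=R^2f_i(x)$. \qed

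\subsection{Lemmas for the proof of Proposition~\ref{prop:amp}}\label{app:lemmas}
In this and the next subsection, a refresh always concerns the blocks $I_0,\dots,I_{m+1}$. We say that a run \emph{is in configuration} $s\in\cS$ at time $k$ if the following two conditions hold.
\begin{enumerate}
\item[(a)] For each $l\le m$ there are $\tilde s_l\in\cS$ and $\tilde x_l=(\tilde u_l,\tilde v_l,\tilde w_l)\in\cU^{\tilde s_l}$ such that $a_l^{\tilde s_l}=b_l^s$, $r_{\tilde s_l}\le C_0r_s$, and $y_i^k=\nabla f_i(\tilde x_l)$ for all $i\in I_l$.
\item[(b)] The vectors $x^{k-1}$, $x^k$ and $y_i^k$, $i\in I_{m+1}$, have norm at most $2C_0C_1r_s$.
\end{enumerate}
Fix $T_0$ with $3C_0C_1\exp(-\omega\theta T_0)\le\tau/3$. The first lemma says that such a run settles in $\cU^s$.

\begin{lemma}\label{lem:relax}
Let $T_1>T_0$ and $\epsilon'>0$. The following holds if $L$ is large and $N$ is then large. Condition on all coin tosses. Suppose that a $\frac1N$-perturbed run is in configuration $s$ at time $k_0$, and that the first refresh at or after step $k_0$ occurs in step $k_1$, where $T_0L\le k_1-k_0\le T_1L$. Then, given the past, $x^{k_1},x^{k_1+1}\in\cU^s$ with probability at least $1-\epsilon'$.
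\end{lemma}

\begin{proof}
Let $k_0=0$ and use $r_s$ as the unit. We construct a sequence $\hat x^k$ that stays close to $\cA^s$ and nearly obeys the recursion of $x^k$, and we then use contraction. Constants in $O_L(\cdot)$ may depend on $L$ and $T_1$, but not on $N$ or on the initial state. We write $o(1)$ for quantities that can be made arbitrarily small, with probability arbitrarily close to one and uniformly in $k\le k_1+1$ and the initial state, by taking first $L$ and then $N$ large.

With probability $1-O_L(1/N)$, all indices $i_0,\dots,i_{k_1}$ lie in $I$, and we condition on this. The numbers $l_k$ defined by $i_k\in I_{l_k}$ are then independent with law $\pi$.

\emph{The comparison sequence.} Put
\[
B=\tfrac12\sqrt\omega\,\big(\theta/2+\|\tilde v_0\|^2\big)^{1/2}.
\]
By Proposition~\ref{prop:config}(i) and \eqref{eq:size}, $\|\xi_0\|\le\frac14\sqrt\omega\le B\le C_0$. In each $I_l$, pick an index $j_l$ at which $\tilde v_0$ has a component of norm at most $N^{-1/4}$. Choose $\hat x^0\in\cA^s$ with this $B$, with $\alpha$ supported on $\{j_0,\dots,j_m\}$ and $w$ supported on $\{j_0\}$. Define
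\[
\mathsf n_l=(D_la/\nu,0,0)-H_l^{\tilde s_l}(\tilde x_l)+\sum_{j=0}^m\pi_jH_j^{\tilde s_j}(\tilde x_j).
\]
These vectors are bounded independently of $L$ and $N$, and $\sum_l\pi_l\mathsf n_l=0$. With $i=i_k$ and $l=l_k$, let
\begin{equation}\label{eq:ideal}
\hat x^{k+1}=\hat x^k-\lambda\Big(\hat x^k+\Big(-\nu a,\ \sqrt{\tfrac L{\pi_l}}\,[\xi_l]_i,\ \sqrt{\tfrac{\omega L}2}\,[\hat v^k-\tilde v_l]_i\Big)+\mathsf n_l\Big).
\end{equation}
The number of steps and the Lipschitz constants do not depend on $N$, so all $\hat x^k$, $x^k$ and $y_i^k$ are $O_L(1)$.

Call step $k$ \emph{clean} if
\begin{itemize}
\item $i_k$ differs from all $j_l$ and from $i_0,\dots,i_{k-1}$,
\item $\tilde x_{l_k}\in\cU_{i_k}^{\tilde s_{l_k}}$, and
\item in each of $\hat x^k,\tilde x_0,\dots,\tilde x_m$, the components $v_{i_k}$ and $w_{i_k}$ have norm at most $N^{-1/4}$.
\end{itemize}
Given the past, the norm bounds leave only $O_L(\sqrt N)$ values of $i_k$ that violate these conditions. So all steps are clean with probability $1-O_L(N^{-1/2})$, and we work on that event.

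\emph{The sequence stays close to $\cA^s$.} Define
\[
\varphi^{k+1}=(1-\lambda)\varphi^k-\lambda\mathsf n_{l_k},\qquad S_l^{k+1}=(1-\lambda)^2S_l^k+\lambda\theta\,\mathbf 1_{l_k=l}/\pi_l,
\]
with $\varphi^0=0$ and $S_l^0=\theta/2$. Apart from a drift $\lambda^2\theta/2$ per step in the second case, both $\varphi^k$ and $S_l^k-\theta/2$ obey a recursion $X_{k+1}=\varrho X_k+\lambda Z_k$ with $X_0=0$. Here $\varrho\in\{1-\lambda,(1-\lambda)^2\}$, and the $Z_k$ are bounded, independent and centered. The martingale $\varrho^{-k}X_k$ has second moment $O(1/L)$ for $k\le T_1L+1$. Doob's inequality gives $\varphi^k=o(1)$ and $S_l^k=\theta/2+o(1)$.

Put $\bar x^k=\hat x^k-\varphi^k$. By \eqref{eq:ideal}, $\bar u^k=\nu a$ and $\bar v_i^k=-\alpha_i^k\xi_l$ for $i\in I_l$. The coefficient $\alpha_i^k$ is set to $\sqrt{\lambda\theta/\pi_l}$ when $i$ is drawn, and it is multiplied by $1-\lambda$ in every other step. Thus $\sum_{i\in I_l}(\alpha_i^k)^2=S_l^k$.

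Cleanness gives $\langle\bar v^k,\tilde v_0\rangle=O_L(N^{-1/4})$. Hence $\frac12\sqrt\omega\,\|\hat v^k-\tilde v_0\|=B+o(1)$. When $i\in I_0$ is drawn, this quantity is exactly the ratio $\|\bar w_i^{k+1}\|/\alpha_i^{k+1}$, because $\pi_0=\frac12$. The ratio does not change afterwards. So
\[
\|\bar w_i^k\|=(B+o(1))\,\alpha_i^k\qquad(i\in I_0).
\]
Moreover, $\|\bar w^{k+1}\|^2\le(1-\lambda)\|\bar w^k\|^2+\lambda\|\hat v^k-\tilde v_{l_k}\|^2$, which gives $\|\bar w^k\|\le C_0+2^{-1/2}+o(1)$. Multiplying the $\alpha_i^k$, and the $\bar w_i^k$ with $i\in I_0$, by factors $1+o(1)$ therefore produces a point of $\cA^s$. We conclude that $\dist(\hat x^k,\cA^s)=o(1)$, and we may assume that this distance is at most $\tau/3$ for all $k\le k_1+1$.

\emph{Contraction.} By cleanness, $\hat x^k\in\cU_{i_k}^s$, so $\nabla f_{i_k}(\hat x^k)$ is given by \eqref{eq:grad}. The same formula, with $\tilde s_l$ and $\tilde x_l$, gives $y_i^k$ for $i=i_k$ and for all but $O_L(1)$ other indices. The last two terms of \eqref{eq:grad} have average $O_L(N^{-1/2})$ over $i$, by orthogonality and because $\sum_i\|w_i\|\le\sqrt N\|w\|$. Hence
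\[
\bar y^k=\sum_{j=0}^m\pi_jH_j^{\tilde s_j}(\tilde x_j)+O_L(N^{-1/2})\qquad(k\le k_1).
\]
Using $a_l^{\tilde s_l}=b_l$, we can now rewrite \eqref{eq:ideal} as
\[
\hat x^{k+1}=\hat x^k-\lambda\big(\nabla f_{i_k}(\hat x^k)-y_{i_k}^k+\bar y^k\big)+O_L(N^{-1/4}).
\]
The run $x^k$ obeys the same recursion with error $O_L(1/N)$. For large $L$ we have $\lambda(L+\omega)\le1$, so each step contracts by the factor $1-\lambda\omega$. Therefore
\[
\|x^k-\hat x^k\|\le3C_0C_1\exp(-\omega\theta k/L)+O_L(N^{-1/4}).
\]
For $k\in\{k_1,k_1+1\}$ and large $N$, this is less than $2\tau/3$.
\end{proof}

The second lemma provides the restart.

\begin{lemma}\label{lem:restart}
Fix $L\ge L_0$, $N$, and refresh probabilities in $(0,1)$. There are $c>0$ and $k_*$ with the following property. Suppose that a $c$-perturbed run refreshes all blocks in step $k-1$, and that $r=\max\{\|x^{k-1}\|,\|x^k\|\}>0$. Then, with conditional probability at least $c$, the run is in some configuration $s=R^ns_0$ with $r_s\ge r/(C_0C_1)$ within $k_*$ steps.
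\end{lemma}

\begin{proof}
All gradients commute with multiplication by $R$, so we may assume $1\le r\le R$. Consider first the unperturbed run. We prescribe a finite sequence of draws, in which no refresh occurs unless stated. Drawing $\circ$ maps $x$ to $x-\lambda\bar y$.

If $x^{k-1}=0$, we draw $\circ$ and refresh all blocks. In either case, $\bar y$ is now the gradient of $F$ at a nonzero point, so $\bar y\ne0$.

Next we arrange that $\langle\bar y,e\rangle<0$. If this does not already hold, then $-\bar y\notin\mathcal K$. The gradient of $f_\angle$ is the projection onto the polar cone of $\mathcal K$, and $e$ is interior to $\mathcal K$. So $\langle\nabla f_\angle(-\bar y),e\rangle<0$. The projection is positively homogeneous and nonexpansive, and hence $\langle\nabla f_\angle(x-j\lambda\bar y),e\rangle\to-\infty$ as $j\to\infty$. We draw $\circ$ many times and refresh $I_{m+1}$ in the last of these steps. Since $y_\parallel\perp e$ and $y_\circ=0$, this yields $\langle\bar y,e\rangle<0$.

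Now we draw $\parallel$ repeatedly. The component of $x$ along $e$ increases by the same positive amount in each step, and the orthogonal component stays bounded. The set $R^n\cU^{s_{-1}}$ contains an open ball of radius $R^n\tau r_{s_{-1}}$ whose center lies on the ray through $e$, at a distance proportional to $R^n$. For large $n$, some iterate $x^j$ lies in this ball. In step $j$ we draw $\circ$ and refresh all blocks. If $n$ is large enough,
\[
x^j\in R^n\cU^{s_{-1}},\qquad\|x^j\|>R,\qquad\|x^{j+1}\|<2\|x^j\|.
\]
By \eqref{eq:size}, these conditions imply that the run is in configuration $s=R^ns_0$ at time $j+1$, with all $\tilde s_l=R^ns_{-1}$ and with $r_s\ge r/(C_0C_1)$.

The three conditions are open, and the indices $\pm$ were not drawn. So the same draws succeed for all nearby pairs $(x^{k-1},x^k)$ and all $c$-perturbed runs with small $c$. The set of pairs with $1\le r\le R$ is compact, so finitely many sequences of draws suffice. Each of them has positive probability.
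\end{proof}

\subsection{Proof of Proposition~\ref{prop:amp}}\label{app:amp}
Define $\epsilon$ by $1-\epsilon=\beta^{-1/16}$. Block $I_l$, $l\le m+1$, will have refresh probability $\kappa_l/L$. A \emph{stage} is a stretch of steps that ends with its first refresh of $I_m$. We call a stage \emph{good} if
\begin{itemize}
\item it has at most $T_1L$ steps, and $I_{m+1}$ is not refreshed,
\item no two blocks are refreshed in the same step, and each refresh is immediately preceded by at least $T_0L$ steps of the stage without a refresh, and
\item its word of refreshed blocks is admissible.
\end{itemize}

As $L\to\infty$, the refresh times divided by $L$ converge in law to independent Poisson processes with rates $\kappa_l$. We choose the rates in this limit. Start with $\kappa_m=1$. Once $\kappa_m,\dots,\kappa_{l+1}$ are fixed, these processes cut the stage into a.s.\ finitely many intervals of positive length. For large $\kappa_l$, all of these intervals contain at least $J$ points of process $l$, with probability as close to one as we wish. Having chosen $\kappa_m,\dots,\kappa_0$, we multiply them by a small common factor. This leaves the law of the word unchanged and makes all gaps longer than $2T_0$ with high probability. Finally we take $T_1$ large and $\kappa_{m+1}>0$ small. In this way a stage is good with probability at least $1-\epsilon/2$ for all large $L$.

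A good stage contains at most $T_1/T_0$ refreshes. Choose $L$ and $N$ by Lemma~\ref{lem:relax} with $\epsilon'=\epsilon T_0/(2T_1)$. Let $c_0$ be at most $1/N$ and at most the constant $c$ of Lemma~\ref{lem:restart}.

Put $r=\max\{\|x^{k-1}\|,\|x^k\|\}$; the case $r=0$ is trivial. By Lemma~\ref{lem:restart}, with probability at least $c$ the run reaches within $k_*$ steps a configuration $R^ns_0$ with $R^nr_{s_0}\ge r/(C_0C_1)$. Divide the subsequent steps into stages. Call a stage \emph{successful} if it is good and the conclusion of Lemma~\ref{lem:relax} holds at each of its refreshes.

The words of good stages end with $m$, so their concatenation is admissible. By Proposition~\ref{prop:config}(iii)--(iv) and \eqref{eq:size}, each refresh in an initial sequence of successful stages takes the run from configuration $R^ns_{j-1}$ to configuration $R^ns_j$. Lemma~\ref{lem:relax} therefore applies again after each refresh. Given that all earlier stages were successful, a stage is successful with probability at least $1-\epsilon$.

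The first $n'$ stages are thus all successful with probability at least $\beta^{-n'/16}$. They then take at most $n'T_1L$ steps. By \eqref{eq:size} and Proposition~\ref{prop:config}(iv), they end with
\[
\|x^j\|\ge\frac{\beta^{n'-1}r}{36\,C_0C_1}.
\]
Taking $n'=1+\lceil\log_\beta(36C_0C_1A)\rceil$ and decreasing $c_0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:endpoint}}\label{app:endpoint}
Fix a solution $x^\star$. Put $G_i^k=\nabla f_i(x^k)-\nabla f_i(x^\star)$ and $Y_i^k=y_i^k-\nabla f_i(x^\star)$, and let $\bar G^k$ and $\bar Y^k$ be their averages over $i$. The gradient estimate in \eqref{eq:basic} equals $\nabla F(x^\star)+d^k$, where $d^k=(G_{i_k}^k-Y_{i_k}^k)/(Np_{i_k})+\bar Y^k$. The parallelogram identity gives
\[
\Exp_k\|d^k\|^2=\sum_i\tfrac2{N^2p_i}\big(\|G_i^k\|^2+\|Y_i^k\|^2\big)-\mathsf V_k-\|\bar G^k\|^2-2\|\bar Y^k\|^2,
\]
where $\mathsf V_k=\sum_ip_i\|(G_i^k+Y_i^k)/(Np_i)-\bar G^k-\bar Y^k\|^2$. By cocoercivity, $c_i^k=\langle G_i^k,x^k-x^\star\rangle-\|G_i^k\|^2/L_i\ge0$. Put $\mu_i=\frac\lambda N\big(\frac1{L_i}-\frac{2\lambda}{Np_i}\big)\ge0$ and, following \cite{SG},
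\[
\Psi_k=\|x^k-x^\star\|^2+\sum_i\tfrac{\lambda}{N\rho_iL_i}\|Y_i^k\|^2.
\]
Firm nonexpansiveness of the proximal map gives $\|x^{k+1}-x^\star\|^2\le\|x^k-x^\star-\lambda d^k\|^2-\|x^{k+1}-x^k+\lambda d^k\|^2$. Also, $\Exp_k\|Y_i^{k+1}\|^2=\rho_i\|G_i^k\|^2+(1-\rho_i)\|Y_i^k\|^2$. Hence
\begin{align*}
\Exp_k\Psi_{k+1}\le\Psi_k&-\sum_i\mu_i\big(\|G_i^k\|^2+\|Y_i^k\|^2\big)-\tfrac{2\lambda}N\sum_ic_i^k\\
&-\lambda^2\big(\mathsf V_k+\|\bar G^k\|^2+2\|\bar Y^k\|^2\big)-\Exp_k\|x^{k+1}-x^k+\lambda d^k\|^2.
\end{align*}
So $\Psi_k$ converges a.s., and the subtracted terms have summable expectations. Almost surely,
\[
\bar Y^k\to0,\qquad G_i^k+Y_i^k\to0,\qquad c_i^k\to0,\qquad x^{k+1}-x^k+\lambda d^k\to0,
\]
and $G_i^k\to0$ whenever $\mu_i>0$.

Let $\mu_i=0$. Along the steps with $i_k=i$, these limits give $x^{k+1}=x^k-G_i^k/L_i+o(1)$. Put $\phi(x)=f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle$. Every convex $L_i$-smooth function satisfies \eqref{eq:interp} with $L=L_i$. This gives $\|\nabla\phi\|^2\le2L_i\phi$ and $\phi(x^k)\le c_i^k+\|G_i^k\|^2/(2L_i)$. By the descent lemma, $\phi(x^k-G_i^k/L_i)\le c_i^k\to0$.

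Along these steps we therefore have $G_i^{k+1}\to0$, and hence $Y_i^{k+1}\to0$. But $Y_i^{k+1}\in\{G_i^k,Y_i^k\}$, so $G_i^k\to0$ along these steps. If $\|G_i^k\|$ exceeded a positive constant infinitely often, then by L\'evy's lemma $i_k=i$ would hold at infinitely many of those times. Thus $G_i^k\to0$ and $Y_i^k\to0$ a.s., for every $i$.

It follows that $d^k\to0$ and $x^{k+1}-x^k\to0$. Hence $x^k-\prox_{\lambda g}(x^k-\lambda\nabla F(x^k))\to0$, and all cluster points of $(x^k)$ are solutions. Moreover, $\|x^k-x^\star\|$ converges a.s. By separability, this holds a.s.\ for all solutions $x^\star$ at once. Applying it to a cluster point $\bar x$ gives $x^k\to\bar x$, and then $y_i^k\to\nabla f_i(\bar x)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Choose $\theta\in(\frac12,\min\{1,\lambda\bar L\})$, and apply Proposition~\ref{prop:amp} with $L$ so large that $\theta(1+\omega/L)\le\lambda\bar L$. Below we construct problems with $(L+\omega)$-smooth components for the step size $\theta/L$. Multiplying the objective by $\theta/(\lambda L)$ makes the components $\bar L$-smooth and gives the same primal iterates for the step size $\lambda$. We may therefore assume $\lambda=\theta/L$.

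In parts (i) and (ii), the variable is $(x,t)$ with $t\in\R$, and we write $\zeta=\langle e,x\rangle$. We redefine $f_\pm$, and all other components are those of the base problem and ignore $t$. The run starts at $(x^0,t^0)=(0,1)$, and we put $(x^{-1},t^{-1})=(x^0,t^0)$. Recall that $y_\pm^k=\nabla f_\pm(x^{k-1},t^{k-1})$.

\paragraph{Part (i).}
Let $c=c_0$ and $0<\eta\le1/20$. Put
\[
f_\pm(x,t)=\tfrac c2(\zeta\pm\eta t)^2,
\]
and let $g$ be the indicator function of the cone $\{c\|x\|\le t\}$. Since $f_++f_-=c\zeta^2+c\eta^2t^2$, the function $F$ is strongly convex with minimizer $0$.

Let $(\check x,\check t)$ be the point before the projection in step $k$. If $0<\check t<c\|\check x\|$, then $x^{k+1}$ is the positive multiple of $\check x$ with norm $(\|\check x\|+c\check t)/(1+c^2)$, and $t^{k+1}=c\|x^{k+1}\|$. So whenever $\check t>0$,
\begin{equation}\label{eq:proj}
t^{k+1}\ge\check t,\qquad\|x^{k+1}-\check x\|\le c^2\|x^{k+1}\|.
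\end{equation}
On the cone we have $|\partial_tf_\pm|\le2\eta t$, and thus $\check t\ge t^k-2\eta t^k-4\eta t^{k-1}$. By induction, on every run,
\begin{equation}\label{eq:slow}
t^{k+1}\ge(1-10\eta)t^k\ge t^k/2>0.
\end{equation}
The $x$-part of $y_+^k+y_-^k$ is $2c\zeta^{k-1}e$. Together with \eqref{eq:proj}, this shows that $(x^k)$ is a $c_0$-perturbed run.

Fix $k$. Suppose that $\circ$ is drawn in step $k+1$. If the projection is active in that step, then $\|x^{k+2}\|=t^{k+2}/c\ge t^k/4$. Otherwise $t^{k+1}-t^{k+2}=2\lambda c\eta^2t^k/N$. In that case, drawing $+$ or $-$ in step $k+2$ gives two values of $\check x$ at distance $4c_1\eta^3t^k$, where $c_1=\lambda^2c^2/N$. One of them leads to $\|x^{k+3}\|\ge c_1\eta^3t^k$. Hence, with a conditional probability that is bounded below independently of $\eta$ and $k$, all blocks are refreshed in step $k+2$ and
\[
\max\{\|x^{k+2}\|,\|x^{k+3}\|\}\ge c_1\eta^3t^k.
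\]

Apply Proposition~\ref{prop:amp} with $A=3/(cc_1\eta^3)$, and use $t^j\ge c\|x^j\|$. We obtain an integer $n=O(\log(1/\eta))$ and a constant $c_2>0$, independent of $\eta$, such that
\[
\mathbb P\Big(\max_{k\le j\le k+n}t^j\ge3t^k\ \Big|\ \mathcal F_k\Big)\ge c_2\eta^{3/16}\qquad\text{for all }k.
\]
Let $B_j$ be this event for $k=jn$. By \eqref{eq:slow},
\[
\log t^{(j+1)n}-\log t^{jn}\ge\mathbf 1_{B_j}-20\eta n.
\]
L\'evy's lemma gives $\liminf_jj^{-1}\log t^{jn}\ge c_2\eta^{3/16}-20\eta n$ a.s., which is positive for small $\eta$. The intermediate times are covered by \eqref{eq:slow}. So $\liminf_k\|(x^k,t^k)\|^{1/k}>1$ a.s.

\paragraph{Part (ii).}
Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\min\{t^2,1\}$. Let $\chi$ be a compactly supported $C^2$ function that equals $t^4$ on $[-1,1]$. Put $g=0$ and
\[
f_\pm(x,t)=c\big(\tfrac12\zeta^2+\psi(t)\pm c\,\chi(t)\sin\zeta\big).
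\]
The function $\chi$ is bounded, and $|\chi''|+|\chi'|^2$ is bounded by a multiple of $\psi''$. So for small $c$, the Hessian of $f_\pm$ in $(\zeta,t)$ is positive semidefinite with norm at most $1$. We also require $c\le\min\{c_0,1/(27N)\}$. Since $f_++f_-=c\zeta^2+2c\psi(t)$, the unique minimizer is $0$, and $(x^k)$ is again a $c_0$-perturbed run.

Let $h=\lambda c/(3N)$. We claim that on every run
\begin{equation}\label{eq:battery}
0<(1-c)t^{k-1}\le t^k\le t^{k-1}\le1,\qquad h(t^{k-1})^3\le t^k-t^{k+1}\le3h(t^{k-1})^3.
\end{equation}
The first statement holds for $k=0$. Assume it for some $k$. The average $\bar y^k$ contributes $2h(t^{k-1})^3$ to $t^k-t^{k+1}$. If $i_k=\pm$, the correction term contributes at most $(\lambda c^2+8\lambda c^2)(t^{k-1})^3\le h(t^{k-1})^3$ in absolute value. This gives the second statement. It implies $t^k-t^{k+1}\le24h(t^k)^3\le c(t^k)^2$, and hence the first statement for $k+1$.

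From $t^{k+1}\ge t^k-\frac12(t^k)^2$ we get $t^k\ge1/(k+1)$ by induction. With \eqref{eq:battery}, it follows that
\[
\chi(t^k)-\chi(t^{k+1})\ge4h(k+2)^{-6}.
\]
Let $k$ be large, and suppose that $\|x^k\|,\|x^{k+1}\|<k^{-7}$. Drawing $+$ or $-$ in step $k+1$ gives two values of $x^{k+2}$ at distance
\[
2\lambda c^2\big|\chi(t^k)\cos\zeta^k-\chi(t^{k+1})\cos\zeta^{k+1}\big|\ge2\lambda c^2\big(4h(k+2)^{-6}-k^{-14}\big)\ge2k^{-7}.
\]
One of them has norm at least $k^{-7}$. So, given $\mathcal F_k$, the following holds with probability bounded below independently of $k$: for $k'=k+1$ or $k'=k+2$, all blocks are refreshed in step $k'-1$ and $\max\{\|x^{k'-1}\|,\|x^{k'}\|\}\ge k^{-7}$.

Proposition~\ref{prop:amp} with $A=k^8$ now gives a constant $c_3>0$ such that, for all large $k$,
\[
\mathbb P\Big(\max_{k\le j\le k+2+8C\log k}\|x^j\|\ge k\ \Big|\ \mathcal F_k\Big)\ge c_3k^{-1/2}.
\]
For $k=n^2$ and large $n$, this event belongs to $\mathcal F_{(n+1)^2}$. Since $\sum_nc_3/n=\infty$, L\'evy's lemma shows that a.s.\ infinitely many of these events occur. Hence $\limsup_k\|x^k\|=\infty$ a.s.

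\paragraph{Part (iii).}
Take the base problem and any $x^0\ne0$. All blocks are refreshed in step $0$ with positive probability. By Proposition~\ref{prop:amp}, there is $c_4>0$ such that
\[
\sum_{j\le1+C\log A}\Exp\|x^j\|^2\ge c_4A^{2-1/16}\qquad\text{for all }A\ge2.
\]
This is impossible if $\limsup_k(\Exp\|x^k\|^2)^{1/k}\le1$. \qed

\end{document}
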